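# A Short Proof for Online Active Linear Regression via Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singh, Musco and Chunara showed that querying responses according to online leverage scores gives a relative error guarantee for least squares regression on an arbitrary stream. Their proof imports a spectral approximation lemma that rests on the matrix Chernoff bound. We prove the same theorem from scratch, with the same dependence on every parameter. The main step is an identity that removes the importance weights at the price of a discrete derivative, which is small for low-degree polynomials in the sampling decisions. Orthogonality and the Cauchy–Schwarz inequality then replace the matrix Chernoff bound.

**Keywords:** active learning, linear regression, online leverage scores, low-degree polynomials

## 1. Introduction

How much random matrix theory is needed to show that a few responses, selected from a stream, determine a near-optimal linear fit? Think of a laboratory that receives perishable specimens and must decide on arrival whether to run a costly assay. Singh, Musco and Chunara (henceforth SMC) analyze a sampling rule for such problems that takes a few lines to state. We look for a comparably short proof that it works.

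Formally, fix $A\in\mathbb R^{n\times d}$ of rank $d$ and $b\in\mathbb R^n$. The rows $a_1,\dots,a_n$ are revealed in order, and $b_i$ can be queried only when $a_i$ arrives. At the end, the learner must output $x$ for which $\|Ax-b\|_2^2$ is within a factor $1+\epsilon$ of its minimum. As in SMC, the data are arbitrary but do not depend on the learner's random choices.

The difficult part of the analysis is to show that the sampled rows preserve every direction in the column space of $A$. SMC quote this from Cohen et al. (2015), who derive it from the matrix Chernoff bound. That bound is usually proved with the Golden–Thompson inequality or Lieb's concavity theorem (Ahlswede and Winter, 2002; Tropp, 2012).

Our proof is simpler than the existing routes in two respects. First, it needs no inequality for reordering products of matrices. Even the elementary treatments of matrix concentration use one, together with symmetrization or exchangeable pairs (Tropp, 2016; Mackey et al., 2014). Second, it needs no decomposition into creation and annihilation operators, as used in the recent Fock space arguments of Bandeira et al. (2026) and Heidary (2026).

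From those last two works we take the idea of letting a random matrix act by multiplication on low-degree polynomials. Our observation is that, for row sampling, a single identity controls this action. Equation (5) below writes the sampled Gram matrix as the Gram form of an isometry plus a small perturbation. The other steps are standard, and we prove them too, so no cited result is used as a black box.

## 2. Methodology

Let $s_1,\dots,s_n\in\{0,1\}$ be independent with $\Pr[s_i=1]=p_i$, where $s_i=1$ means that $b_i$ is queried. Define the weights $w_i=s_i/p_i$ and the sampling matrix $S=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})$.

**Online Leverage Scores** Put $\lambda=\lambda_{\min}(A^TA)$, and let $\kappa=\|A\|_2/\sqrt\lambda$ be the condition number of $A$. As in the theorem of SMC, the sampler is given $\lambda$. The online $\lambda$-ridge leverage scores $\ell_i$ and the sampling probabilities are

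$$H_i=\lambda I+\sum_{j\le i}a_ja_j^T,\qquad \ell_i=a_i^TH_i^{-1}a_i,\qquad p_i=\min(c\,\ell_i,1),$$

where $c>0$ is an oversampling parameter.

> Start with $H_0=\lambda I$.
>
> For $i=1,\dots,n$: form $H_i=H_{i-1}+a_ia_i^T$, compute $\ell_i$ and $p_i$, and query $b_i$ with probability $p_i$.
>
> Return any $\tilde x\in\operatorname{argmin}_x\|SAx-Sb\|_2^2$.

**Algorithm 1:** The sampling procedure of SMC, with ridge scores.

A zero row is never queried. It affects neither the other scores nor the minimizers, and it adds the same amount to the error of every $x$. We may therefore delete zero rows and assume that all $p_i>0$.

### 2.1 Main Result

**Theorem 1 (Online Least Squares Guarantee of SMC)** *Let $\epsilon,\delta\in(0,1)$ and $k=\lceil\log_4(3d/\delta)\rceil$, and let $c\ge\max\{200k,\ 24/(\epsilon\delta)\}$. With probability at least $1-\delta$, Algorithm 1 makes at most $2cd\log(1+\kappa^2)$ queries and*

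$$\|A\tilde x-b\|_2^2\le(1+\epsilon)\min_x\|Ax-b\|_2^2. \tag{1}$$

Since $\log(1/\delta)\le1/(\epsilon\delta)$, the smallest permitted $c$ is $O(\log d+1/(\epsilon\delta))$. The number of queries is then

$$O\Big(d\log d\,\log(1+\kappa^2)+\frac{d}{\delta\epsilon}\log(1+\kappa^2)\Big),$$

which is the bound in Theorem 1 of SMC. (Their pseudocode lists a different value of $c$. We use the order that their theorem and its proof call for.) The proof is in Appendix B. It uses two bounds on the scores (Section A.1) and one moment bound (Section A.2).

### 2.2 Another Convention for the Scores

SMC also work with the scores $\ell_i'=\min(q_i,1)$, where $q_i=a_i^TH_{i-1}^{-1}a_i$ omits the current row. The Sherman–Morrison formula gives $\ell_i=q_i/(1+q_i)$, so $\ell_i\le\ell_i'\le2\ell_i$. Our proof uses only a lower bound on each score and an upper bound on their sum. It therefore covers $\ell_i'$ as well, with the query bound doubled.

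## 3. Conclusion and Discussion

The online least squares guarantee follows from three second moment estimates and a telescoping determinant. Each of the three moments is the expectation of a polynomial of degree at most $2k$ in the $s_i$. Theorem 1 thus remains true when the sampling decisions are only $2k$-wise independent.

The argument also recovers spectral approximation to any accuracy $\eta\in(0,1)$. If $c\ge72k/\eta^2$, then Lemma 3 and Markov's inequality give

$$(1-\eta)A^TA\preceq A^TS^TSA\preceq(1+\eta)A^TA$$

with probability at least $1-d4^{-k}$. The cost of the simpler proof is that its absolute constants are larger than those from the matrix Chernoff bound.

## Appendix A. Intermediate Results

Let $U=A(A^TA)^{-1/2}$ have rows $u_1,\dots,u_n$. Then $U^TU=I$ and $\|u_i\|_2^2=a_i^T(A^TA)^{-1}a_i$. The error in the sampled Gram matrix is

$$\Delta=U^TS^TSU-I=\sum_i(w_i-1)u_iu_i^T .$$

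### A.1 Bounds on Online Leverage Scores

The following bounds, and the determinant argument behind the second, are due to Cohen et al. (2016).

**Lemma 2 (Sampling Probabilities)** *We have*

$$\|u_i\|_2^2\le \frac{2p_i}{c}\quad\text{whenever }p_i<1, \tag{2}$$

$$\sum_ip_i\le cd\log(1+\kappa^2). \tag{3}$$

**Proof** Since $H_i\preceq\lambda I+A^TA\preceq2A^TA$, we have $\ell_i\ge\|u_i\|_2^2/2$. This gives (2). Next,

$$\det H_{i-1}=\det(H_i-a_ia_i^T)=(1-\ell_i)\det H_i\le e^{-\ell_i}\det H_i .$$

Multiplying over $i$ yields $\exp(\sum_i\ell_i)\le\det H_n/\det H_0\le(1+\kappa^2)^d$. This gives (3). ■

### A.2 Low-Degree Polynomials for Spectral Approximation

The next lemma takes the place of the matrix Chernoff bound.

**Lemma 3 (Moment Bound)** *For every integer $k\ge1$, with $\theta=\sqrt{2k/c}$,*

$$\mathbb E\|\Delta^k\|_F^2\le d\,(2\theta+\theta^2)^{2k}. \tag{4}$$

**Proof** For random vectors, write $\langle f,h\rangle=\mathbb E[f^Th]$ and $\|f\|_{\mathbb E}^2=\langle f,f\rangle$. For a function $F$ of $s\in\{0,1\}^n$, let $F^{(i)}=F|_{s_i=1}$ and $\partial_iF=F|_{s_i=1}-F|_{s_i=0}$. Neither depends on $s_i$. For $f:\{0,1\}^n\to\mathbb R^d$, define the random vector $Df\in\mathbb R^n$ by

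$$(Df)_i=u_i^T(f^{(i)}-f)=(1-s_i)\,u_i^T\partial_if .$$

*Step 1: removing the weights.* For any $F$, we have $\mathbb E[w_iF]=\mathbb E[w_iF^{(i)}]=\mathbb E[F^{(i)}]$. Hence, for all $f,h:\{0,1\}^n\to\mathbb R^d$,

$$\begin{aligned}
\langle h,(I+\Delta)f\rangle&=\sum_i\mathbb E\big[w_i\,(u_i^Th)(u_i^Tf)\big]\\
&=\sum_i\mathbb E\big[(u_i^Th^{(i)})(u_i^Tf^{(i)})\big]=\langle Uh+Dh,\ Uf+Df\rangle .
\end{aligned}\tag{5}$$

*Step 2: $D$ is small in low degree.* Let $f$ be a polynomial in $s$ of degree at most $k$. Using $s_i^2=s_i$, expand it over subsets $J\subseteq\{1,\dots,n\}$ as

$$f=\sum_{|J|\le k}f_J,\qquad f_J=v_J\prod_{j\in J}(s_j-p_j),\qquad v_J\in\mathbb R^d .$$

By independence, distinct terms $f_J$ are orthogonal. The terms with $i\in J$ add up to $(s_i-p_i)\partial_if$, so

$$p_i(1-p_i)\|\partial_if\|_{\mathbb E}^2=\sum_{J\ni i}\|f_J\|_{\mathbb E}^2 .$$

Now apply Cauchy–Schwarz and then (2), noting that rows with $p_i=1$ contribute zero:

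$$\begin{aligned}
\|Df\|_{\mathbb E}^2&\le\sum_i(1-p_i)\|u_i\|_2^2\,\|\partial_if\|_{\mathbb E}^2\le\frac2c\sum_ip_i(1-p_i)\|\partial_if\|_{\mathbb E}^2\\
&=\frac2c\sum_J|J|\,\|f_J\|_{\mathbb E}^2\le\theta^2\|f\|_{\mathbb E}^2 .
\end{aligned}\tag{6}$$

*Step 3: iterating.* Let $f$ have degree less than $k$. The entries of $\Delta$ have degree at most one, so $h=\Delta f$ has degree at most $k$. Subtract $\langle h,f\rangle=\langle Uh,Uf\rangle$ from (5). Since $U$ preserves norms, Cauchy–Schwarz and (6) give

$$\|h\|_{\mathbb E}^2=\langle h,\Delta f\rangle=\langle Dh,Uf\rangle+\langle Uh,Df\rangle+\langle Dh,Df\rangle\le(2\theta+\theta^2)\|h\|_{\mathbb E}\|f\|_{\mathbb E}.$$

Thus $\|\Delta f\|_{\mathbb E}\le(2\theta+\theta^2)\|f\|_{\mathbb E}$. Apply this to $f=e_j,\Delta e_j,\dots,\Delta^{k-1}e_j$, where $e_j$ is a standard basis vector of $\mathbb R^d$. We obtain $\|\Delta^ke_j\|_{\mathbb E}\le(2\theta+\theta^2)^k$. Squaring and summing over $j$ proves (4). ■

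## Appendix B. Main Result for Online Least Squares

We restate the theorem and complete its proof.

**Theorem 1 (Online Least Squares Guarantee of SMC)** *Let $\epsilon,\delta\in(0,1)$ and $k=\lceil\log_4(3d/\delta)\rceil$, and let $c\ge\max\{200k,\ 24/(\epsilon\delta)\}$. With probability at least $1-\delta$, Algorithm 1 makes at most $2cd\log(1+\kappa^2)$ queries and*

$$\|A\tilde x-b\|_2^2\le(1+\epsilon)\min_x\|Ax-b\|_2^2.$$

**Proof** Let $x^*$ minimize $\|Ax-b\|_2^2$ and let $r=b-Ax^*$, so that $U^Tr=0$. Define

$$g=U^TS^TSr=\sum_i(w_i-1)r_iu_i,\qquad N=\sum_is_i,\qquad m=cd\log(1+\kappa^2).$$

We claim that each of the inequalities

$$\|\Delta\|_2\le\tfrac12,\qquad \|g\|_2^2\le\tfrac\epsilon4\|r\|_2^2,\qquad N\le2m \tag{7}$$

fails with probability at most $\delta/3$.

For the first, $c\ge200k$ gives $\theta\le1/10$, and so $2\theta+\theta^2\le1/4$. Because $\Delta$ is symmetric, $\|\Delta\|_2^{k}\le\|\Delta^k\|_F$. By Markov's inequality and Lemma 3, the failure probability is at most $4^k\cdot d\,16^{-k}\le\delta/3$.

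For the second, the summands of $g$ are independent and centered, so (2) gives

$$\mathbb E\|g\|_2^2=\sum_i\frac{1-p_i}{p_i}\,\|u_i\|_2^2\,r_i^2\le\frac2c\|r\|_2^2 .$$

If $r=0$, then $g=0$. Otherwise, Markov's inequality bounds the failure probability by $8/(c\epsilon)\le\delta/3$.

For the third, (3) gives $\operatorname{Var}N\le\mathbb EN\le m$. By Chebyshev's inequality and $\kappa\ge1$, the failure probability is at most $1/m\le1/(c\log2)\le\delta/3$.

So all of (7) holds with probability at least $1-\delta$. On this event the number of queries is at most $2m$. Write $A\tilde x-Ax^*=Uz$, so that $A\tilde x-b=Uz-r$. The normal equations of the sampled problem say that $U^TS^TS(Uz-r)=0$, that is, $z=g-\Delta z$. By (7), $\|z\|_2\le\|g\|_2+\frac12\|z\|_2$, and hence

$$\|z\|_2^2\le4\|g\|_2^2\le\epsilon\|r\|_2^2 .$$

Finally, $Uz$ is orthogonal to $r$, so

$$\|A\tilde x-b\|_2^2=\|r\|_2^2+\|z\|_2^2\le(1+\epsilon)\|r\|_2^2. \qquad ■$$

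## Appendix C. Related Work

The proof draws on two lines of research.

**Sampling for regression** Reducing least squares to bounds on $\Delta$ and $g$ goes back to Drineas, Mahoney and Muthukrishnan (2006) and Sarlós (2006). SMC follow the version in Woodruff (2014), and the reduction remains standard in recent work (Gajjar et al., 2026). We keep it. Our one-line bound on $\mathbb E\|g\|_2^2$ is the only case of approximate matrix multiplication (Drineas, Kannan and Mahoney, 2006) that it requires. Online leverage scores come from Cohen et al. (2016), and the telescoping determinant appears earlier in Lai and Wei (1982). Chen et al. (2022) study online active regression for $\ell_p$ losses, using known subspace embedding results.

**Matrix concentration and low-degree polynomials** Spectral bounds for sums of independent rank-one matrices go back to Rudelson (1999), and Oliveira (2010) gave a short proof using the Golden–Thompson inequality. Moment bounds of the same order as (4) are well known, so our contribution is the derivation.

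The closest methods are those of Bandeira et al. (2026) and Heidary (2026). Both express trace moments through a multiplication operator on a space graded by degree. The former develop a general theory by separating creation and annihilation parts. The latter treats sparse embeddings by estimating the parts that raise, preserve and lower the degree. Step 3 of Lemma 3 uses their principle that a moment of order $2k$ involves only polynomials of degree $O(k)$. In our narrower setting, (5) replaces the separate estimates with the single bound (6).

The scalar facts behind the other two steps are classical. The rule $\mathbb E[w_iF]=\mathbb E[F^{(i)}]$ is the size-bias identity familiar from Poisson approximation (Chen, 1975). Identity (5) can be viewed as a Bernoulli, matrix-valued analogue of representing a Poisson variable by a shifted number operator (Hudson and Parthasarathy, 1984). Step 2 is the usual proof that total influence is at most degree times squared norm (O'Donnell, 2014).

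## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

C. Chen, Y. Li, and Y. Sun. Online active regression. In *ICML*, 2022. arXiv:2207.05945.

L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3(3), 1975.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.

P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In *SODA*, 2006.

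A. Gajjar, S. Kumar, A. Makkar, C. Musco, and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

R. L. Hudson and K. R. Parthasarathy. Quantum Ito's formula and stochastic evolutions. *Communications in Mathematical Physics*, 93, 1984.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1), 1982.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3), 2014.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821, 2010.

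M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164(1), 1999.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

H. Singh, C. Musco, and R. Chunara. Active linear regression in the online setting via leverage score sampling.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016. arXiv:1506.04711.

D. P. Woodruff. Sketching as a tool for numerical linear algebra. arXiv:1411.4357, 2014.
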